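\documentclass[10pt,a4paper]{amsart}
\usepackage[left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}

\begin{document}

\title[Convexity imposed only on the boundary]{Error estimates for the Monge-Amp\`ere equation in every dimension with convexity imposed only on the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A numerical method for the Monge-Amp\`ere equation has to select the convex solution. We show that this selection can be made entirely on the boundary, in every dimension. Consider a bounded convex domain, a nonnegative integrable source, and a convex solution which is continuous up to the boundary. We bound the uniform error of an arbitrary $C^{1,1}$ trial function by its boundary error, its residual, and an explicit boundary term. The constant depends only on the dimension and the diameter. On polytopes the boundary term vanishes when the Dirichlet data are imposed exactly, so no convexity constraint is needed there. On smooth, positively curved domains, one further scalar inequality for the normal derivative suffices. On such domains in dimension $n\ge3$, for small smooth boundary data and sources between two positive constants, we remove this inequality too and obtain a stable form of Rellich's two-solution theorem. As an application, standard feed-forward networks which asymptotically minimize the resulting (unsampled) loss converge to the Alexandrov solution.
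\end{abstract}
\maketitle

\section{Introduction}

Equations of the form
$$\det D^2u=f(x,u,\nabla u)$$
describe graphs of prescribed Gaussian curvature, potentials of optimal transport maps, and the shapes of reflectors. In this paper we study the Dirichlet problem
\begin{align}\label{MA}
\left\{\begin{array}{ll}
\det D^2u=f&\quad\text{in }\Omega,\\[3pt]
\phantom{\det D^2}u=g&\quad\text{on }\partial\Omega,
\end{array}\right.
\end{align}
where $\Omega\subset\R^n$, $n\ge2$, is open, bounded and convex, $0\le f\in L^1(\Omega)$, and $g$ is continuous. We always assume that \eqref{MA} has a convex Alexandrov solution $u\in C(\bar\Omega)$. This is automatic when $\Omega$ is strictly convex.

The convex solution is unique, but there may be other solutions. In the plane, Rellich \cite{Re} proved that for $f>0$ there are at most two classical solutions, one convex and one concave. For $n\ge3$ there can also be solutions with an indefinite Hessian. A small residual
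$$r=\det D^2v-f$$
therefore need not mean that a trial function $v$ is close to $u$.

Nystr\"om and Vestberg \cite{NV} proposed two neural network methods to deal with this. The first uses a standard network, builds the boundary values into the ansatz, and penalizes negative diagonal entries of the Hessian throughout $\Omega$. They point out that this device is essentially confined to two dimensions. The second uses input convex networks \cite{AXK} and applies in any dimension. Their error estimate \cite[Proposition 6.1]{NV} requires $v$ to be convex. This leaves open how much convexity one really has to impose in higher dimensions before the residual controls the error.

Our main result is that nothing has to be imposed in the interior. Write $d$ for the diameter of $\Omega$ and $\omega_n$ for the volume of the unit ball. Theorem \ref{thm:main} states that every $v\in C^{1,1}(\bar\Omega)$ satisfies
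\begin{align}\label{main}
\norm{v-u}_{L^\infty(\Omega)}\le\norm{v-g}_{L^\infty(\partial\Omega)}+(2n+3)\,d\,\Big(\frac{\rho(v)^n+B(v)}{\omega_n}\Big)^{1/n}.
\end{align}
Here $\rho(v)$ is the $L^n$ norm of the residual after taking $n$th roots, and $B(v)$ is an explicit quantity determined by $\nabla v$ on $\partial\Omega$. No bound on the derivatives of $v$ enters the constant, and $f$ may vanish or be unbounded. We derive the following consequences.

\begin{enumerate}
\item If $\Omega$ is a polytope and $v=g$ on $\partial\Omega$, then $B(v)=0$. Thus on a cube of any dimension the residual alone controls the distance to the convex solution (Corollary \ref{cor:free}).
\item If $\partial\Omega$ is of class $C^2$ and positively curved, and $v\in C^2(\bar\Omega)$ equals $g$ on $\partial\Omega$, then $B(v)=0$ as soon as the outer normal derivative satisfies $v_\nu\ge\psi$. The function $\psi$ is computed once from $g$ and $\partial\Omega$ (Corollary \ref{cor:free}).
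\item Let $n\ge3$, let $\partial\Omega$ be smooth and positively curved, let $f$ lie between two positive constants, and let $g$ be smooth and small in $C^2$. Then every smooth $v$ with boundary values $g$ is within $C\norm{r}_{L^n}$ of the convex solution if $n$ is odd, and of the convex or the concave solution if $n$ is even (Theorem \ref{thm:rellich}). The smallness of $g$ cannot be omitted. For large smooth data, the estimate still holds in a uniform neighborhood of $u$ (Theorem \ref{thm:local}).
\item Standard networks with one hidden layer can make the right-hand side of \eqref{main} arbitrarily small, with no further regularity of $u$ (Theorem \ref{thm:conv}).
\end{enumerate}

For exact classical solutions with $f>0$, the signature of the Hessian is constant, so convexity at one point suffices. Example \ref{ex:fold} shows that this argument breaks down for approximate solutions. Our proof is global instead. A degree count shows that, outside a small set of slopes $p$, the function $v-p\cdot x$ has only one critical point on $\bar\Omega$. We then use the topology of its sublevel sets to show that $v$ is uniformly close to its convex envelope.

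Section \ref{sec:prelim} collects known results and discusses earlier work. The loss function is introduced in Section \ref{sec:loss}, and Section \ref{sec:ex} contains examples. We prove \eqref{main} in Section \ref{sec:error}, treat smooth domains without any penalty in Section \ref{sec:smooth}, and prove convergence in Section \ref{sec:conv}. A short summary concludes the paper.

\section{Preliminaries: the Monge-Amp\`ere equation, degree and Morse theory}\label{sec:prelim}

We write $t^\pm=\max\{\pm t,0\}$, and $\norm{\cdot}_q$ for the norm of $L^q(\Omega)$. The symbol $|\cdot|$ denotes Lebesgue measure, or surface measure for subsets of $\partial\Omega$.

\subsection{The Monge-Amp\`ere equation}
For a convex function $w$ on $\Omega$, the Monge-Amp\`ere measure is $Mw(A)=|\partial w(A)|$, and $w$ is an Alexandrov solution if $Mw=f\,dx$. We use the following standard facts; see \cite[Chapter 2]{F} for the first two and \cite[Section 4]{Mc} for the third.
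\begin{itemize}
\item If $w_1,w_2\in C(\bar\Omega)$ are convex, $Mw_1\ge Mw_2$, and $w_1\le w_2$ on $\partial\Omega$, then $w_1\le w_2$ in $\Omega$.
\item Problem \eqref{MA} has an Alexandrov solution in $C(\bar\Omega)$ if $g=0$ or if $\Omega$ is strictly convex.
\item The absolutely continuous part of $Mw$ has density $\det D^2w$, where $D^2w$ is the almost everywhere defined Hessian.
\end{itemize}
If $\partial\Omega$ is smooth and positively curved, $g$ is smooth, and $f$ is smooth and positive on $\bar\Omega$, then $u\in C^\infty(\bar\Omega)$ \cite{CNS}.

The next estimate is known, with a different constant \cite[Remark 2.8]{GT}. Its proof is the argument of \cite[Proposition 6.1]{NV} combined with Minkowski's determinant inequality.

\begin{lem}\label{lem:convex}
Let $w_1,w_2\in C(\bar\Omega)$ be convex, with $Mw_j=f_j\,dx$ and $f_j\in L^1(\Omega)$. Then
$$\sup_\Omega(w_1-w_2)\le\sup_{\partial\Omega}(w_1-w_2)+d\,\omega_n^{-1/n}\norm{f_1^{1/n}-f_2^{1/n}}_n.$$
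\end{lem}

\begin{proof}
Put $h=|f_1^{1/n}-f_2^{1/n}|$, and let $w$ solve $Mw=h^n\,dx$ with zero boundary values. Minkowski's inequality gives $M(w_1+w)\ge(f_1^{1/n}+h)^n\,dx\ge Mw_2$. Hence $w_1+w-w_2\le\sup_{\partial\Omega}(w_1-w_2)$. Since $\partial w(\Omega)$ contains the ball of radius $\norm{w}_\infty/d$ about the origin, we have $\norm{w}_\infty\le d\,\omega_n^{-1/n}\norm{h}_n$.
\end{proof}

\subsection{Earlier work on selecting the convex solution}
One approach is to enforce convexity throughout the domain, through the architecture \cite{NV,VLN} or through constraints on a finite element function \cite{BSTZ}. Another is to replace the determinant by a Hamilton-Jacobi-Bellman operator, which depends on the individual eigenvalues of the Hessian \cite{FJ,GT}. The closest error estimate we know is due to Gallistl and Tran \cite[Theorem 4.1]{GT}. It admits nonconvex trial functions, but works through their convex envelope and its contact set. Proposition \ref{prop:envelope} below controls both of these objects without computing them. Esteve-Yag\"ue, Tsai and Osher \cite{ETO} show that regular, uniformly convex critical points of the planar least-squares functional solve the equation. For convexity and constancy of the signature for exact solutions of low regularity, see \cite{GuT,LP} and the references there to work of \v Sver\'ak.

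Our degree count goes back to Mas-Colell \cite{MC}. He proved that a $C^1$ map on a convex body is injective if its Jacobian is positive and suitable tangential conditions hold on the boundary. The extension \eqref{F} below is also known as Robinson's normal map \cite{Ro}. Detecting convexity from the critical points of height functions, or from the topology of sections, is an idea of Chern and Lashof \cite{CL} and of Aumann \cite{Au}. What we need is a quantitative statement, since the determinant of a trial function may change sign.

\subsection{Degree and Morse theory}\label{sub:tools}
Let $F:\R^n\to\R^n$ be Lipschitz and put $J=\det DF$. The area formula states that $\int_A|J|\,dz=\int\#(A\cap F^{-1}(p))\,dp$ for measurable $A$. If $F(z)-z$ is bounded, then $F$ is proper and has degree one. In that case, for almost every $p$, the set $F^{-1}(p)$ is finite, $J$ exists and is nonzero on it, and
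\begin{align}\label{degree}
\sum_{F(z)=p}\sgn J(z)=1.
\end{align}
See \cite[3.2.3 and 4.1.26]{Fe}.

Morse theory is needed only in Section \ref{sec:smooth}. Let $\partial\Omega$ be smooth, with outer normal $\nu$. A function $\phi\in C^\infty(\bar\Omega)$ is a Morse function if $\nabla\phi\ne0$ on $\partial\Omega$ and all stationary points of $\phi$ and of $\phi|_{\partial\Omega}$ are nondegenerate. By Sard's theorem, $v-p\cdot x$ is a Morse function for almost every $p$ when $v$ is smooth.

As the level increases, the sublevel sets of a Morse function change, up to homotopy, only by the attachment of cells \cite{La,MV}. There is one $k$-cell for each interior stationary point of index $k$, and one for each stationary point of $\phi|_{\partial\Omega}$ of index $k$ at which $\phi_\nu<0$. Only a $1$-cell can join two components. This gives the following form of the mountain pass theorem.

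\begin{lem}\label{lem:pass}
Let $\phi$ be a Morse function with a strict local minimum at $y\in\bar\Omega$. Suppose that a path in $\{\phi\le c\}$ joins $y$ to a point where $\phi<\phi(y)$. Then $\phi$ or $\phi|_{\partial\Omega}$ has a stationary point of index one with value in $(\phi(y),c]$.
\end{lem}

\section{A loss function with a boundary term}\label{sec:loss}

\subsection{The residual}
We extend the $n$th root to negative numbers as an odd function, and put
$$\rho(v)=\norm{(\det D^2v)^{1/n}-f^{1/n}}_n.$$
Since $f\ge0$, we have
\begin{align}\label{neg}
\int_\Omega(\det D^2v)^-\,dx\le\rho(v)^n.
\end{align}
Considering the two signs of $\det D^2v$ separately, one also finds
\begin{align}\label{rho}
\rho(v)\le2\norm{r}_1^{1/n},\qquad\text{and}\qquad\rho(v)\le2\lambda^{\frac1n-1}\norm{r}_n\quad\text{if }f\ge\lambda>0.
\end{align}
In particular, the usual least-squares loss $\int_\Omega r^2\,dx$ controls $\rho(v)$.

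\subsection{The boundary term}
Let $\pi$ be the nearest point projection of $\R^n$ onto $\bar\Omega$. For $v\in C^{1,1}(\bar\Omega)$ we extend the gradient to all of $\R^n$ by
\begin{align}\label{F}
F(z)=\nabla v(\pi z)+z-\pi z.
\end{align}
This map is Lipschitz and $F(z)-z$ is bounded. Its Jacobian $J$ equals $\det D^2v$ almost everywhere in $\Omega$.

\begin{defn}
The \emph{boundary term} of $v$ is $B(v)=\int_{\R^n\setminus\bar\Omega}J^-\,dz\in[0,\infty]$. The \emph{loss} of $v$ is
$$\mathcal L(v)=\norm{v-g}_{L^\infty(\partial\Omega)}+\big(\rho(v)^n+B(v)\big)^{1/n}.$$
\end{defn}

If $\partial\Omega$ is of class $C^2$, we write $\II=D\nu\ge0$ for its second fundamental form, and $D^2_Tv$ for the restriction of the form $D^2v$ to the tangent space. Positively curved means that $\II>0$.

\begin{lem}\label{lem:B}
\textup{(a)} Let $\Omega$ be a polytope. Then $B(v)=0$ if $\det D^2(v|_\Sigma)\ge0$ almost everywhere on every face $\Sigma$ with $1\le\dim\Sigma\le n-1$. Otherwise $B(v)=\infty$.

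\textup{(b)} If $\partial\Omega$ is of class $C^2$ and $v\in C^2(\bar\Omega)$, then
$$B(v)=\int_{\partial\Omega}\int_0^\infty\big(\det(D^2_Tv+t\,\II)\big)^-\,dt\,dS.$$
\end{lem}

\begin{proof}
(a) Up to a null set, $\R^n\setminus\bar\Omega$ is the disjoint union over the proper faces $\Sigma$ of the sets of points $z=y+\xi$, where $y$ is in the relative interior of $\Sigma$ and $\xi$ is in its normal cone. There $F(z)=\nabla v(y)+\xi$. Thus $DF$ is block triangular and $J(z)=\det D^2(v|_\Sigma)(y)$, with $J=1$ if $\Sigma$ is a vertex. The claim follows because each normal cone has infinite measure in its span.

(b) Parametrize the exterior by $z=y+t\nu(y)$ with $t>0$. This change of variables preserves orientation. The map $(y,t)\mapsto F(z)=\nabla v(y)+t\nu(y)$ has Jacobian $\det(D^2_Tv+t\,\II)$.
\end{proof}

Suppose in case (b) that $v=g$ on $\partial\Omega$, and let $\nabla_\partial g$ and $\nabla_\partial^2g$ be the intrinsic gradient and Hessian of $g$. Then $D^2_Tv=\nabla^2_\partial g+v_\nu\II$, so
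\begin{align}\label{BH}
B(v)=\int_{\partial\Omega}\int_{v_\nu(y)}^\infty\big(\det H(y,s)\big)^-\,ds\,dS(y),\qquad H(y,s):=\nabla^2_\partial g(y)+s\,\II(y).
\end{align}
When $\II>0$ we define
$$\psi(y)=\min\{s:\ H(y,s)\ge0\}.$$
Only the points where $v_\nu<\psi$ contribute to \eqref{BH}.

This fits the ansatz $v=G+\zeta\mathcal N$ of Berg and Nystr\"om \cite{BN}, in which $\mathcal N$ is a network, while $G=g$ and $\zeta=0$ on $\partial\Omega$. Indeed $v_\nu=G_\nu+\zeta_\nu\mathcal N$. If $\zeta_\nu<0$, the inequality $v_\nu\ge\psi$ is just an upper bound for the boundary values of $\mathcal N$.

\section{Examples}\label{sec:ex}

\subsection{The exponents}\label{ex:sharp}
Let $\Omega$ be the unit ball, $g=0$, and $w=\varepsilon(|x|^2-1)/2$. For $f=0$ and $v=w$, the error is $\varepsilon/2$, while $\rho(v)^n=\omega_n\varepsilon^n$ and $B(v)=0$. For even $n$, $f=\varepsilon^n$ and $v=-w$, the error is $\varepsilon$, while $\rho(v)=0$ and $B(v)=\omega_n\varepsilon^n$. In both cases the two sides of \eqref{main} agree up to a factor of order $n$.

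\subsection{An indefinite solution}\label{ex:saddle}
Let $n\ge3$, let $\Omega$ be the unit ball, and put
$$v=\tfrac12|x|^2+2(x_1x_2+x_1x_3+x_2x_3).$$
The Hessian has eigenvalues $5,-1,-1,1,\dots,1$, and all its diagonal entries equal $1$. Thus $v$ solves \eqref{MA} with $f=5$ and $g=v|_{\partial\Omega}$, but is neither convex nor concave. The term $B(v)$ cannot be dropped from \eqref{main}, nor replaced by a penalty on negative diagonal entries.

\subsection{A change of signature}\label{ex:fold}
Let $n=3$, and let $\Omega$ be a ball which meets the unit sphere and satisfies $0\notin\bar\Omega$. Put
$$v_\varepsilon(x)=\int_1^{|x|}h_\varepsilon(t^3-1)\,dt,\qquad h_\varepsilon(s)=s(s^2+\varepsilon^2)^{-1/3}.$$
With $s=|x|^3-1$ we have
$$\det D^2v_\varepsilon=(h_\varepsilon^3)'(s)=\frac{s^2(s^2+3\varepsilon^2)}{(s^2+\varepsilon^2)^2},$$
which tends to $1$ in $L^q$ for every $q<\infty$. The functions $v_\varepsilon$ converge in $C^1(\bar\Omega)$. Their Hessians, and that of the limit, are positive definite for $|x|>1$ and have two negative eigenvalues for $|x|<1$. So convexity on an open set does not propagate for approximate solutions, even if the gradients are bounded.

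\subsection{Approximate boundary values}\label{ex:soft}
Let $\Omega=(0,1)^n$, $f=1$ and $g=0$. Let $a$ be the periodic solution of $a''=-a/(a^2+\varepsilon^2)$ with $a(0)=1$ and $a'(0)=0$. The speed $|a'|$ is a decreasing function of $|a|$, so $|a|\le\theta$ during at most a fraction $\theta$ of each period. Hence $-aa''=a^2/(a^2+\varepsilon^2)$ tends to $1$ in the mean as $\varepsilon\to0$. The function
$$v=\frac{a(kx_1)}{k\,\tau^{(n-2)/2}}\Big(A-\frac{x_2^2}{2A}\Big)+\frac\tau2\sum_{j\ge3}x_j^2$$
satisfies
$$\det D^2v=-(aa'')(kx_1)\Big(1-\frac{x_2^2}{2A^2}\Big)-a'(kx_1)^2\,\frac{x_2^2}{A^2}.$$
Fix $q<\infty$. Choosing first $\varepsilon$ and $\tau$ small, then $A$ large, and then $k$ large, we make both $\norm{r}_q$ and $\norm{v}_\infty$ arbitrarily small. But $u\not\equiv0$. Even on a cube, therefore, a small residual and a small uniform boundary error do not suffice without $B(v)$.

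\section{Estimating the error}\label{sec:error}

We call $x\in\bar\Omega$ a \emph{critical point} of $\phi\in C^{1,1}(\bar\Omega)$ if $\nabla\phi(x)\cdot(x'-x)\ge0$ for all $x'\in\bar\Omega$. Equivalently, $\pi(x-t\nabla\phi(x))=x$ for one, and then all, $t>0$. Every minimum point is critical.

\begin{lem}\label{lem:contract}
Suppose that $\phi\in C^{1,1}(\bar\Omega)$ has exactly one critical point and that $\min\phi=0$. Then $K=\{\phi\le t\}$ is contractible for every $t>0$.
\end{lem}

\begin{proof}
The critical point $x_*$ is the only zero of $\phi$. Let $L>0$ be a Lipschitz constant of $\nabla\phi$, and put $Tx=\pi(x-\nabla\phi(x)/L)$. The defining inequality of the projection gives $\nabla\phi(x)\cdot(Tx-x)\le-L|Tx-x|^2$. Therefore
$$\phi\big(x+s(Tx-x)\big)\le\phi(x)-\frac{sL}2|Tx-x|^2,\qquad0\le s\le1.$$
It follows that $T$ and all its iterates map $K$ into $K$ and are homotopic to the identity in $K$.

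Choose an open ball $U$ about $x_*$ with $U\cap\bar\Omega\subset K$, and $\varepsilon>0$ with $\{\phi<\varepsilon\}\subset U$. The map $T$ has no fixed point in the compact set $\{\phi\ge\varepsilon\}$, so on this set it lowers $\phi$ by at least a fixed positive amount. Hence some iterate of $T$ maps $K$ into the convex set $U\cap\bar\Omega$.
\end{proof}

Let $\Gamma$ be the convex envelope of $v$, that is, the supremum of all affine functions below $v$ on $\bar\Omega$. Let $\mathcal C=\{x\in\Omega:v(x)=\Gamma(x)\}$. The following result is the core of the paper. It does not involve $f$ or $g$.

\begin{prop}\label{prop:envelope}
Let $v\in C^{1,1}(\bar\Omega)$ and put $E=\int_\Omega(\det D^2v)^-\,dx+B(v)$. Then
\begin{align}
&M\Gamma=\mathbf 1_{\mathcal C}\det D^2v\,dx,\qquad\int_{\Omega\setminus\mathcal C}|\det D^2v|\,dx\le2E,\label{mass}\\
&0\le v-\Gamma\le2n\,d\,(E/\omega_n)^{1/n}\quad\text{in }\Omega.\label{gap}
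\end{align}
Moreover, $v$ is convex if and only if $E=0$.
\end{prop}

\begin{proof}
For $p\in\R^n$ put
$$v^*(p)=\max_{x\in\bar\Omega}\big(p\cdot x-v(x)\big),\qquad\phi_p(x)=v(x)-p\cdot x+v^*(p).$$
Then $\min\phi_p=0$ and $v-\Gamma=\inf_p\phi_p$. The affine function $\phi_p-\phi_q$ is nonpositive at a zero of $\phi_p$ and nonnegative at a zero of $\phi_q$. It therefore vanishes somewhere in $\bar\Omega$, and
\begin{align}\label{lip}
|\phi_p-\phi_q|\le d\,|p-q|\quad\text{on }\bar\Omega.
\end{align}

\emph{Step 1: counting critical points.}
If $F(z)=p$ and $x=\pi z$, then $z=x-\nabla\phi_p(x)$, so $x$ is a critical point of $\phi_p$. Conversely, if $x$ is critical, then $z=x-\nabla\phi_p(x)$ satisfies $\pi z=x$ and $F(z)=p$. Thus the critical points of $\phi_p$ are in bijection with $F^{-1}(p)$.

Let $N(p)$ be the number of points of $F^{-1}(p)$ at which $J<0$. By \eqref{degree} and the area formula,
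\begin{align}\label{count}
\phi_p\text{ has exactly }1+2N(p)\text{ critical points for a.e. }p,\qquad\int_{\R^n}N(p)\,dp=E.
\end{align}
Call $p$ \emph{good} if $\phi_p$ has exactly one critical point. The slopes which are not good lie in a set of measure at most $E$.

\emph{Step 2: the measure of the envelope.}
The convex function $v^*$ is differentiable at almost every $p$. For such $p$, the point $\nabla v^*(p)$ is the only minimum point of $\phi_p$. If also $p\in\partial\Gamma(x)$ with $x\in\Omega$, then $x\in\partial v^*(p)$. So $x$ is this minimum point, which gives $x\in\mathcal C$ and $\nabla v(x)=p$. Conversely, $\nabla v(x)\in\partial\Gamma(x)$ for $x\in\mathcal C$.

Hence, for Borel sets $A\subset\Omega$, we have $\partial\Gamma(A)=\nabla v(A\cap\mathcal C)$ up to a null set, and almost every slope is attained at most once on $\mathcal C$. Since $D^2v\ge0$ almost everywhere on $\mathcal C$, the area formula gives the first part of \eqref{mass}.

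A point $x\in\Omega\setminus\mathcal C$ with $\nabla v(x)=p$ is a critical point of $\phi_p$ but not a minimum point. By \eqref{count} there are at most $2N(p)$ such points for almost every $p$. Integration over $p$ gives the second part of \eqref{mass}.

\emph{Step 3: a continuous choice of near-minimizers.}
We may assume that $E<\infty$. Fix $\delta>\delta'>(E/\omega_n)^{1/n}$. Every ball of radius $\delta'$ contains a good slope. Tile $\R^n$ by a grid of cubes of diameter $\delta-\delta'$. Every face $Q$ of the grid then has a good slope $q$ with $|p-q|\le\delta$ for all $p\in Q$.

We construct a continuous map $S:\R^n\to\bar\Omega$, by induction on $j=0,\dots,n$, such that
\begin{align}\label{skel}
\phi_p(S(p))\le2j\,d\,\delta\quad\text{for all $p$ in the $j$-dimensional faces.}
\end{align}
At a vertex $p$, let $S(p)$ be a zero of $\phi_p$. Let $Q$ be a face of dimension $j\ge1$, with good slope $q$, and suppose that $S$ has been defined on its relative boundary $\partial Q$. By \eqref{lip} and the induction hypothesis,
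$$S(\partial Q)\subset\{\phi_q\le(2j-1)d\,\delta\}.$$
This set is contractible by Lemma \ref{lem:contract}, so $S$ extends to a continuous map of $Q$ into it. Applying \eqref{lip} again gives \eqref{skel} on $Q$. The grid is locally finite, so $S$ is continuous on $\R^n$.

\emph{Step 4: every interior point is a near-minimizer.}
Let $x_0\in\Omega$, and let $\ell>0$ be its distance from $\partial\Omega$. For $p\ne0$ we have $\phi_p(S(p))\le2nd\delta+\phi_p(x_0+\ell p/|p|)$. This gives
$$p\cdot(S(p)-x_0)\ge\ell|p|-2\norm{v}_\infty-2nd\delta.$$
So the continuous vector field $S-x_0$ points outward on large spheres. By Brouwer's theorem, $S(p)=x_0$ for some $p$. Consequently
$$v(x_0)-\Gamma(x_0)\le\phi_p(x_0)\le2nd\delta.$$
Letting $\delta$ decrease to $(E/\omega_n)^{1/n}$ proves \eqref{gap}.

Finally, if $E=0$, then $v=\Gamma$ is convex. If $v$ is convex, then all critical points of $\phi_p$ are minimum points. These are unique for almost every $p$, so $E=0$ by \eqref{count}.
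\end{proof}

\begin{thm}\label{thm:main}
Let $\Omega\subset\R^n$ be open, bounded and convex, let $0\le f\in L^1(\Omega)$, and let $u\in C(\bar\Omega)$ be the convex Alexandrov solution of \eqref{MA}. Then \eqref{main} holds for every $v\in C^{1,1}(\bar\Omega)$.
\end{thm}

\begin{proof}
We may assume that $B(v)<\infty$. Put $b=\norm{v-g}_{L^\infty(\partial\Omega)}$, and define $\delta\ge0$ by $\omega_n\delta^n=\rho(v)^n+B(v)$. By \eqref{neg} we have $E\le\omega_n\delta^n$. Hence $0\le v-\Gamma\le2nd\delta$ by \eqref{gap}. By \eqref{mass}, the density $f_\Gamma$ of $M\Gamma$ satisfies
$$\norm{f_\Gamma^{1/n}-f^{1/n}}_n\le\rho(v)+(2E)^{1/n}\le3\,\omega_n^{1/n}\delta.$$
Apply Lemma \ref{lem:convex} to $\Gamma$ and $u$, in both orders, on convex domains $\Omega'\Subset\Omega$ which increase to $\Omega$. Since $v-u$ is continuous on $\bar\Omega$, we obtain in the limit
$$\Gamma-u\le b+3d\delta,\qquad u-\Gamma\le b+2nd\delta+3d\delta\qquad\text{in }\Omega.$$
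Combining these with $\Gamma\le v\le\Gamma+2nd\delta$ gives \eqref{main}.
\end{proof}

\begin{cor}\label{cor:free}
In the setting of Theorem \ref{thm:main}, suppose that $v=g$ on $\partial\Omega$ and that one of the following holds.
\begin{enumerate}
\item[(i)] $\Omega$ is a polytope.
\item[(ii)] $\partial\Omega$ is of class $C^2$ and positively curved, $v\in C^2(\bar\Omega)$, and $v_\nu\ge\psi$ on $\partial\Omega$.
\item[(iii)] $\partial\Omega$ is of class $C^2$, $v\in C^2(\bar\Omega)$, $n$ is odd, and $g=0$.
\end{enumerate}
Then
$$\norm{v-u}_\infty\le(2n+3)\,d\,\omega_n^{-1/n}\,\norm{(\det D^2v)^{1/n}-f^{1/n}}_n.$$
\end{cor}

\begin{proof}
In each case $B(v)=0$. In case (i), $v$ agrees with the convex function $u$ on every proper face, so Lemma \ref{lem:B}(a) applies. Cases (ii) and (iii) follow from \eqref{BH}. In case (iii) we use that $\det H=s^{n-1}\det\II\ge0$ for all $s$.
\end{proof}

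By \eqref{rho}, the right-hand side is at most $C_nd\,|\Omega|^{1/n}\norm{r}_\infty^{1/n}$. So the error bound by finitely many function evaluations in \cite[Lemma 6.2]{NV} holds in these cases, with another constant, without its convexity assumption.

On a polytope, exact boundary values may prevent the residual from becoming small. For example, if $g=0$, then $\nabla v$ vanishes at the vertices. For almost every $p$, the only critical point of $\phi_p$ on the boundary is then the vertex which maximizes $p\cdot x$. By \eqref{degree}, this forces $\int_\Omega\det D^2v\,dx=0$. The loss $\mathcal L$ allows approximate boundary values, and Theorem \ref{thm:conv} shows that it has no such obstruction.

\section{Smooth domains without a penalty}\label{sec:smooth}

In this section $\partial\Omega$ is smooth and positively curved, $g$ is smooth, and $f$ is measurable with $0<\lambda\le f\le\Lambda$. The trial functions are all $v\in C^\infty(\bar\Omega)$ with $v=g$ on $\partial\Omega$. We put
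$$\gamma=\norm{g}_{C^2(\partial\Omega)},\qquad Y=\{y\in\partial\Omega:\ v_\nu(y)<\psi(y)\}.$$
We first show that it is enough to bound the measure of $Y$.

\begin{lem}\label{lem:Y}
We have $\norm{v-u}_\infty\le C(\norm{r}_n+|Y|^{1/n})$, where $C$ depends only on $\Omega$, $\lambda$, $\Lambda$ and an upper bound for $\gamma$.
\end{lem}

\begin{proof}
Extend $g$ to $\bar\Omega$ and add a large multiple of a uniformly convex defining function of $\Omega$. This gives $\underline u$ with boundary values $g$, with $D^2\underline u\ge(2\Lambda)^{1/n}I$, and with $\norm{\underline u}_{C^2}\le C$. Put $w=v-\underline u$, which vanishes on $\partial\Omega$.

Let $y\in\partial\Omega$ and $0<t<w_\nu(y)$. The minimum of $w-t\nu(y)\cdot x$ over $\partial\Omega$ is attained at $y$, and this function decreases in the inward direction at $y$. It therefore has an interior minimum, so $t\nu(y)\in\nabla w(\{D^2w\ge0\})$. Where $D^2w\ge0$, we have $\det D^2v\ge\det D^2w+2\Lambda$. The area formula now gives
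$$\frac1n\int_{\partial\Omega}(w_\nu^+)^n\det\II\,dS\le\int_\Omega\big(|\det D^2v|-2\Lambda\big)^+dx\le\Lambda^{1-n}\norm{r}_n^n.$$
The last step uses that $|r|\ge\Lambda$ wherever $|\det D^2v|\ge2\Lambda$. The same argument applies to $-v$ and $-g$. Hence, for a constant $R$,
$$\int_{\partial\Omega}\big((|v_\nu|-R)^+\big)^n\,dS\le C\norm{r}_n^n.$$
By \eqref{BH} we conclude that $B(v)\le C\int_Y(1+|v_\nu|^n)\,dS\le C|Y|+C\norm{r}_n^n$. Now apply Theorem \ref{thm:main} and \eqref{rho}.
\end{proof}

To bound $|Y|$, put
$$P(y,s)=\nabla_\partial g(y)+s\,\nu(y).$$
A point $y$ is stationary for $\phi_p|_{\partial\Omega}$ exactly when $p=P(y,s)$ for some $s$. In that case the Hessian of $\phi_p|_{\partial\Omega}$ at $y$ is $H(y,s)$, and the outer normal derivative of $\phi_p$ is $v_\nu(y)-s$. The Jacobian of $P$ is $\det H$. In particular,
\begin{align}\label{locmin}
\text{if $y\in Y$ and $s>\psi(y)$, then $\phi_{P(y,s)}$ has a strict local minimum at $y$.}
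\end{align}
Let $Z$ be the set of slopes $p$ for which $\phi_p$ has a nondegenerate interior stationary point of index one. At such a point $\det D^2v<0$. So the area formula, \eqref{neg} and \eqref{rho} give
\begin{align}\label{Z}
|Z|\le\int_\Omega(\det D^2v)^-\,dx\le2^n\lambda^{1-n}\norm{r}_n^n.
\end{align}

For even $n$, let $\hat u$ be the concave solution of \eqref{MA}. That is, $-\hat u$ is the convex solution with boundary values $-g$.

\begin{thm}\label{thm:rellich}
Let $n\ge3$, let $\partial\Omega$ be smooth and positively curved, and let $0<\lambda\le f\le\Lambda$. There are $\gamma_0>0$ and $C$, depending only on $\Omega$, $\lambda$ and $\Lambda$, with the following property. If $g$ is smooth and $\norm{g}_{C^2(\partial\Omega)}\le\gamma_0$, then every $v\in C^\infty(\bar\Omega)$ with $v=g$ on $\partial\Omega$ satisfies
\begin{align*}
\norm{v-u}_\infty&\le C\norm{\det D^2v-f}_n&&\text{if $n$ is odd},\\
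\min\{\norm{v-u}_\infty,\norm{v-\hat u}_\infty\}&\le C\norm{\det D^2v-f}_n&&\text{if $n$ is even}.
\end{align*}
\end{thm}

\begin{proof}
Assume that $\gamma\le1$. If $|p|<(\norm{v}_\infty-\gamma)/d$, then $\phi_p$ has an interior extremum. By the area formula,
$$\norm{v}_\infty\le\gamma+d\,\big(\norm{\det D^2v}_1/\omega_n\big)^{1/n}\le C(1+\norm{r}_n).$$
Also $\norm{u}_\infty\le C$ by Lemma \ref{lem:convex}. It therefore suffices to treat the case $\norm{r}_n\le\varepsilon_0$, for a constant $\varepsilon_0>0$ of our choice.

For a unit vector $e$, the function $e\cdot x$ has exactly two stationary points on $\partial\Omega$, a nondegenerate minimum and a nondegenerate maximum. This property is stable under small $C^2$ perturbations, uniformly in $e$. So there is $C_0=C_0(\Omega)\ge1$ such that $\phi_p|_{\partial\Omega}$ has the same property whenever $|p|>C_0\gamma$. Enlarging $C_0$, we also have $H(y,s)\ge\frac s2\II$ for $s>C_0\gamma$.

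\emph{Step 1: $v$ is not uniformly small.}
Let $\sigma>C_0\gamma$ and suppose that $\norm{v}_\infty\le m$. Let $k(p)$ be the sum of $\sgn\det D^2v(x)$ over the points $x\in\Omega$ with $\nabla v(x)=p$. Then $\int k\,dp=\int_\Omega\det D^2v\,dx$. By \eqref{degree}, for almost every $p$,
$$k(p)=1-\sum_{P(y,s)=p,\ s>v_\nu(y)}\sgn\det H(y,s).$$
Since $|s|\le|P(y,s)|$, the area formula gives
$$\int_{|p|\le\sigma}|k|\,dp\le\omega_n\sigma^n+\int_{\partial\Omega}\int_{-\sigma}^\sigma|\det H|\,ds\,dS\le C\sigma^n.$$

Now let $|p|>\sigma$, with $\phi_p$ a Morse function. Only the minimum and the maximum of $\phi_p|_{\partial\Omega}$ can contribute to the sum, and the minimum has sign $+1$. Thus $|k(p)|\le2$. If the outer normal derivative of $\phi_p$ is negative at the first point and positive at the second, then $k(p)=0$. Otherwise $\phi_p$ attains its global minimum or maximum at a point $x\in\Omega$. Moving from $x$ in the direction $\pm p$ shows that $x$ lies within distance $2m/\sigma$ of $\partial\Omega$. The set $W$ of all points within this distance of $\partial\Omega$ has measure at most $Cm/\sigma$. Hence
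$$\int_{|p|>\sigma}|k|\,dp\le2|\nabla v(W)|\le C\Lambda m/\sigma+2\norm{r}_1.$$
Adding the two bounds, we obtain
$$\lambda|\Omega|\le C\sigma^n+C\Lambda m/\sigma+3\norm{r}_1.$$
We fix $\sigma$, then $m$, and then $\varepsilon_0$ so small that this is impossible. With $s_0=m/(8d)$, we fix a positive $\gamma_0<\min\{1,\sigma/C_0,s_0/C_0,m/2\}$. Then $\norm{v}_\infty>m$.

\emph{Step 2: the case $\min v<-m$.}
Let $y\in Y$, $s\in(s_0,2s_0)$ and $p=P(y,s)$. Then $C_0\gamma<|p|\le3s_0$ and $H(y,s)\ge\frac{s_0}2\II$. So $y$ is the unique minimum point of $\phi_p|_{\partial\Omega}$. It follows that $P$ is injective on $Y\times(s_0,2s_0)$, and its image has measure at least $c|Y|$.

By \eqref{locmin}, $\phi_p$ has a strict local minimum at $y$. It is not a global minimum, because a minimum point $x$ of $v$ satisfies
$$\phi_p(x)-\phi_p(y)\le-m+\gamma+3s_0d<0.$$
For almost every such $p$, Lemma \ref{lem:pass} provides a stationary point of index one. The two stationary points of $\phi_p|_{\partial\Omega}$ have indices $0$ and $n-1\ge2$. So the point lies in $\Omega$, and $p\in Z$. By \eqref{Z} we get $|Y|\le C\norm{r}_n^n$, and Lemma \ref{lem:Y} gives $\norm{v-u}_\infty\le C\norm{r}_n$.

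\emph{Step 3: the case $\max v>m$.}
If $n$ is even, then $-v$ has the same residual as $v$. Step 2 applied to $-v$ gives $\norm{v-\hat u}_\infty\le C\norm{r}_n$. If $n$ is odd, then for $|p|<m/(2d)$ the function $\phi_p$ has an interior maximum, at which $\det D^2v\le0$. Hence $\int_\Omega(\det D^2v)^-\,dx\ge\omega_n(m/2d)^n$. After decreasing $\varepsilon_0$, this contradicts \eqref{Z}.
\end{proof}

By scaling, the smallness condition has the form $\norm{g}_{C^2}\le c(\Omega,\Lambda/\lambda)\,\lambda^{1/n}$. For any given smooth $g$ it thus holds when $f$ is multiplied by a sufficiently large constant. Example \ref{ex:saddle} shows that it cannot be omitted. For general smooth data the estimate survives near $u$, and nearness is needed only in the uniform norm.

\begin{thm}\label{thm:local}
Let $\partial\Omega$ be smooth and positively curved, let $g$ be smooth, and let $f$ be smooth and positive on $\bar\Omega$. There are $\eta>0$ and $C$, depending only on $\Omega$, $f$ and $g$, such that
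$$\norm{v-u}_\infty\le C\norm{\det D^2v-f}_n$$
for every $v\in C^\infty(\bar\Omega)$ with $v=g$ on $\partial\Omega$ and $\norm{v-u}_\infty\le\eta$.
\end{thm}

\begin{proof}
The solution $u$ is smooth and uniformly convex on $\bar\Omega$. Let $\sigma>0$ be small. For $y\in\partial\Omega$ and $t\in(\sigma,2\sigma)$ put
$$s=u_\nu(y)-t,\qquad p=P(y,s)=\nabla u(y)-t\nu(y),\qquad\Phi(x)=u(x)-u(y)-p\cdot(x-y).$$
Then $H(y,s)=D^2_Tu(y)-t\,\II\ge cI$. In particular $s>\psi(y)$, and $\Phi|_{\partial\Omega}$ has no other stationary point within a fixed distance of $y$.

Since $\Phi(x)\ge c|x-y|^2-2\sigma|x-y|$, the set $\{\Phi\le\sigma^2\}$ lies within distance $C\sigma$ of $y$. We can therefore fix $\sigma$ so that $y$ is the only stationary point of $\Phi|_{\partial\Omega}$ with value at most $\sigma^2$. Then $y$ is the unique minimum point of $\Phi|_{\partial\Omega}$. So the map $(y,t)\mapsto p$ is injective, and its Jacobian is bounded away from zero.

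Along the inner normal, $\Phi(y-h\nu(y))\le-\sigma h/2$ for $0\le h\le h_0$, where $h_0>0$ is fixed. Choose $0<\eta<\min\{\sigma^2,\sigma h_0/2\}$. The function
$$\phi_p-\phi_p(y)=\Phi+v-u$$
equals $\Phi$ on $\partial\Omega$. It is at most $\eta$ on this normal segment and negative at its end. If $y\in Y$ and $\phi_p$ is a Morse function, then \eqref{locmin} and Lemma \ref{lem:pass} give a stationary point of index one at which this function has a value in $(0,\eta]$. Such a point cannot lie on $\partial\Omega$, so $p\in Z$. Thus $|Y|\le C|Z|$, and we conclude by \eqref{Z} and Lemma \ref{lem:Y}.
\end{proof}

\section{Convergence}\label{sec:conv}

Let $V_m$ be the set of feed-forward networks with one hidden layer of at most $m$ sigmoid nodes and a linear output, with no restrictions on the weights. These networks approximate any smooth function in $C^2(\bar\Omega)$ as $m\to\infty$ \cite{HSW}.

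\begin{thm}\label{thm:conv}
Let $\Omega$, $f$ and $u$ be as in Theorem \ref{thm:main}.
\begin{enumerate}
\item[(a)] We have $\inf_{V_m}\mathcal L\to0$. If $v_m\in V_m$ and $\mathcal L(v_m)\le\inf_{V_m}\mathcal L+o(1)$, then $v_m\to u$ uniformly on $\bar\Omega$.
\item[(b)] Suppose that $u\in C^2(\bar\Omega)$ and $D^2u>0$ on $\bar\Omega$. There are $c,C>0$ such that
$$\norm{v-u}_\infty\le C\norm{w-u}_{W^{2,\infty}(\Omega)}$$
whenever $v,w\in C^{1,1}(\bar\Omega)$, $\mathcal L(v)\le\mathcal L(w)$, and $\norm{w-u}_{W^{2,\infty}(\Omega)}\le c$.
\item[(c)] Suppose that $\Omega=(0,1)^n$ and $u\in C^\infty(\bar\Omega)$. Let $G$ be a smooth extension of $g$, and let $\zeta=\prod_ix_i(1-x_i)$. If $v_m\in G+\zeta V_m$ minimizes $\int_\Omega(\det D^2v-f)^2\,dx$ over this class up to $o(1)$, then $v_m\to u$ uniformly.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Assume that $0\in\Omega$. For $0<\tau<1$, the function $u_\tau(x)=u(\tau x)$ is an Alexandrov solution on $\tau^{-1}\Omega$ with source $f_\tau(x)=\tau^{2n}f(\tau x)$. As $\tau\to1$, we have $u_\tau\to u$ uniformly on $\bar\Omega$ and $f_\tau\to f$ in $L^1(\Omega)$.

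Choose a smooth, positively curved domain $\Omega'$ with $\Omega\Subset\Omega'\Subset\tau^{-1}\Omega$. Approximate $f_\tau$ in $L^1(\Omega')$ by smooth positive functions, and approximate $u_\tau$ uniformly on $\partial\Omega'$ by smooth functions. The corresponding solutions are smooth and uniformly convex by \cite{CNS}. They converge uniformly to $u_\tau$ by Lemma \ref{lem:convex}.

We have thus found smooth, uniformly convex functions on $\bar\Omega$ with arbitrarily small boundary error and $L^1$ residual. A network close enough to such a function in $C^2(\bar\Omega)$ is convex on $\bar\Omega$, so its boundary term vanishes by Proposition \ref{prop:envelope}. With \eqref{rho} this gives $\inf_{V_m}\mathcal L\to0$. The convergence of $v_m$ follows from Theorem \ref{thm:main}.

(b) For small $c$, the function $w$ is convex. Hence $B(w)=0$, and \eqref{rho} gives $\mathcal L(w)\le C\norm{w-u}_{W^{2,\infty}(\Omega)}$. Apply Theorem \ref{thm:main} to $v$.

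(c) The function $u-G$ vanishes on every facet, so $(u-G)/\zeta$ is smooth on $\bar\Omega$. Approximating it in $C^2(\bar\Omega)$ shows that the infimum of the loss tends to zero. Now use Corollary \ref{cor:free}(i) and \eqref{rho}.
\end{proof}

Part (c) covers the smooth radial test problem of \cite{NV} in every dimension, with neither a convexity penalty nor a convex architecture.

\section{Summary and conclusions}

We have shown that the uniform stability estimate for the Monge-Amp\`ere equation extends from convex functions to all $C^{1,1}$ functions, on every bounded convex domain, once a boundary term is added. In the interior only the determinant of the Hessian has to be evaluated. With exact boundary values, the boundary term vanishes on polytopes, and on smooth, positively curved domains it vanishes under one scalar inequality. On the latter domains in dimension $n\ge3$, for small smooth boundary data and sources between two positive constants, the residual alone forces closeness to the convex or the concave solution.

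Our results concern losses defined by integrals and suprema. We have not analyzed random collocation, and we do not claim that a given optimizer finds a small value of the loss. Since Proposition \ref{prop:envelope} does not refer to the right-hand side, it may also be useful for sources of the form $f(x,u,\nabla u)$ and for the second boundary value problem of optimal transport.

\end{document}
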